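# A Short Convergence Proof of Gradient Descent for Deep Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora, Cohen, Golowich and Hu (2019) proved that gradient descent trains a deep linear network to global optimality at a linear rate when the initialization is approximately balanced and has a deficiency margin. We give a short, self-contained proof of their theorem. It follows a single vector backward through the network and then forward again. By Cauchy–Schwarz, the factor by which a layer stretches this vector can barely decrease from one step to the next, and this fact replaces all of the matrix perturbation theory in the original argument. The proof covers the same architectures and gives the same rate. It also admits larger imbalance and larger learning rates.

## 1 Introduction

Deep linear networks are among the few deep models for which gradient descent is known to reach a global minimum efficiently without large width. A basic result of this kind is due to Arora et al. (2019). It makes two assumptions on initialization: *(i) approximate balancedness*, meaning that adjacent layers have nearly equal Gram matrices; and *(ii) deficiency margin*, meaning that the loss is lower than that of every rank-deficient predictor.

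For gradient flow with exactly balanced layers, the result has a brief proof, because the singular vectors of adjacent layers line up. Discrete updates destroy this alignment. Arora et al. recover it approximately, which takes several pages of estimates on singular value decompositions and commutators.

This paper shows that no alignment is needed. A convergence proof requires only two facts about the weights: no layer is too large, so that the loss is locally smooth; and the first $N-1$ layers do not shrink any input too much, so that the gradient is large. We obtain both from one lemma about the length of a vector on a *round trip* through the network. A Taylor estimate and an induction then finish the proof.

Section 2 sets up the problem. Section 3 states the theorem and proves it in full. Section 4 compares the proof with earlier ones and credits the ideas it borrows. Section 5 concludes.

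## 2 Gradient Descent for Deep Linear Networks

We write $\|v\|$ for the Euclidean norm of a vector, and $\|A\|_F$ and $\|A\|_\sigma$ for the Frobenius and spectral norms of a matrix. For $A\in\mathbb R^{d\times d'}$, $\sigma_{min}(A)$ is the least of its $\min\{d,d'\}$ singular values.

A linear network of depth $N$ has weights $W_j\in\mathbb R^{d_j\times d_{j-1}}$, $j=1,\dots,N$. Let $W_{i:j}:=W_jW_{j-1}\cdots W_i$, with empty products equal to the identity, and let $W:=W_{1:N}$ be the *end-to-end matrix*. Up to an additive constant, the $\ell_2$ loss over whitened data is

$$L^N(W_1,\dots,W_N)=\tfrac12\|E\|_F^2,\qquad E:=W-\Phi,$$

where $\Phi\in\mathbb R^{d_N\times d_0}$ is a fixed *target matrix*. Gradient descent with learning rate $\eta>0$ performs the updates

$$W_j(t+1)=W_j(t)-\eta\,G_j(t),\qquad G_j:=\frac{\partial L^N}{\partial W_j}=W_{j+1:N}^\top\,E\,W_{1:j-1}^\top. \tag{1}$$

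We denote the loss at iteration $t$ by $\ell(t)$, and the squared norm of the gradient by $g^2:=\sum_j\|G_j\|_F^2$.

## 3 Convergence Analysis

Subsection 3.1 recalls the assumptions on initialization, and Subsection 3.2 states and proves the theorem.

### 3.1 Imbalance and Deficiency Margin

**Definition 1.** Let $D_j:=W_{j+1}^\top W_{j+1}-W_jW_j^\top$ for $1\le j<N$. The weights are *$\delta$-balanced* if $\|D_j\|_F\le\delta$ for all $j$. Their *imbalance* is $\Delta:=\max_j\|D_j\|_\sigma$, taken to be $0$ when $N=1$.

In particular, $\delta$-balanced weights have $\Delta\le\delta$.

**Definition 2.** The matrix $W$ has *deficiency margin* $c>0$ with respect to $\Phi$ if $\|W-\Phi\|_F\le\sigma_{min}(\Phi)-c$.

A deficiency margin $c$ forces $c\le\|\Phi\|_\sigma\le\|\Phi\|_F$.

### 3.2 Main Theorem

**Theorem 1.** *Let $W(0)$ have deficiency margin $c>0$ with respect to $\Phi$, and let*

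$$\Delta(0)\le\frac{c^{2/N}}{8N^2},\qquad \eta\le\frac{c^{2/N}}{40N^2\|\Phi\|_\sigma^2}. \tag{2}$$

*Then for every $t\ge0$,*

$$\ell(t)\le\big(1-\eta\,c^{2(N-1)/N}\big)^t\,\ell(0).$$

*Consequently, for any $\epsilon>0$, we have $\ell(T)\le\epsilon$ whenever $T\ge\frac{1}{\eta\,c^{2(N-1)/N}}\log\frac{\ell(0)}{\epsilon}$.*

#### 3.2.1 On the Assumptions

Theorem 1 of Arora et al. (2019) has the same margin assumption and the same bound on $T$. In place of (2), it requires $\delta$-balanced initial weights and $\eta\le\eta_0$, where, writing $\rho:=c/\|\Phi\|_F\le1$,

$$\delta=\frac{c^2}{256N^3\|\Phi\|_F^{2(N-1)/N}}=\frac{c^{2/N}}{256N^3}\,\rho^{2-2/N},$$

$$\eta_0=\frac{c^{(4N-2)/N}}{6144N^3\|\Phi\|_F^{(6N-4)/N}}=\frac{c^{2/N}}{6144N^3\|\Phi\|_F^2}\,\rho^{4-4/N}.$$

These requirements imply (2), so the theorem above contains theirs. At the largest admissible learning rate, the factor multiplying $\log(\ell(0)/\epsilon)$ in the iteration count drops from $6144N^3(\|\Phi\|_F/c)^{6-4/N}$ to $40N^2(\|\Phi\|_\sigma/c)^2$.

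#### 3.2.2 Proof

Define the *gain* of a matrix $A$ on a vector $u\neq0$ to be $\|Au\|^2/\|u\|^2$. The key lemma says that a large gain anywhere on the backward pass forces large gains everywhere on the forward pass that follows.

**Lemma 1 (round trip).** *Let $\Delta\le\nu$ and $a>0$. Suppose $W_j^\top$ has gain at least $a+2N\nu$ on a vector $v\ne0$. Then $x:=W_{1:j}^\top v$ is non-zero, and*

$$\|W_{1:k}\,x\|^2\ge a^k\|x\|^2\qquad\text{for }k=0,\dots,N.$$

*Proof.* Starting from $v$, apply the following matrices one after another:

$$W_j^\top,\ W_{j-1}^\top,\ \dots,\ W_1^\top,\ W_1,\ W_2,\ \dots,\ W_N.$$

If $B$ comes right after $A$ in this list, then $B^\top B-AA^\top$ equals some $-D_i$ on the way back, $0$ at the turn, and some $D_i$ on the way forward. In all cases its spectral norm is at most $\nu$. If $z=Au\neq0$, Cauchy–Schwarz gives $\|z\|^2=\langle A^\top z,u\rangle\le\|A^\top z\|\,\|u\|$, and therefore

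$$\frac{\|Bz\|^2}{\|z\|^2}\ \ge\ \frac{\|A^\top z\|^2}{\|z\|^2}-\nu\ \ge\ \frac{\|Au\|^2}{\|u\|^2}-\nu. \tag{3}$$

So the gain drops by at most $\nu$ per step. There are at most $2N$ steps, so by induction every gain is at least $a$ and no vector along the way vanishes. The vector at the turn is $x$, and multiplying the next $k$ gains gives the claim. ∎

Both facts we need about the weights follow.

**Lemma 2.** *Let $\Delta\le\nu$.*

*(i) For every $j$, $\ \|W_j\|_\sigma^2\le\|W\|_\sigma^{2/N}+2N\nu$.*

*(ii) If $d_0\le d_N$, $\sigma_{min}(W)\ge c$ and $c^{2/N}>2N\nu$, then for every $x\in\mathbb R^{d_0}$,*

$$\|W_{1:N-1}\,x\|^2\ge\big(c^{2/N}-2N\nu\big)^{N-1}\|x\|^2.$$

*Proof.* (i) Let $a:=\|W_j\|_\sigma^2-2N\nu$, which we may assume is positive. Choose $v$ on which $W_j^\top$ has gain $\|W_j\|_\sigma^2$. Lemma 1 with $k=N$ gives $\|W\|_\sigma^2\ge a^N$.

(ii) For $x\ne0$, let $y:=W(W^\top W)^{-1}x$, so that $x=W^\top y$ and $\|y\|\le\|x\|/c$. The matrices $W_N^\top,\dots,W_1^\top$ carry $y$ to $x$, and their $N$ gains multiply to $\|x\|^2/\|y\|^2\ge c^2$. One of these gains, say that of $W_j^\top$ on $v:=W_{j+1:N}^\top y$, is therefore at least $c^{2/N}$. Since $W_{1:j}^\top v=x$, Lemma 1 applies with $a=c^{2/N}-2N\nu$ and $k=N-1$. ∎

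Next is the usual descent estimate for bounded weights.

**Lemma 3.** *Suppose $\|E\|_F\le1$, $\|W_j\|_\sigma\le3^{1/N}$ for all $j$, and $\eta\le\frac1{40N}$. Then the update (1) lowers the loss by at least $\frac34\eta g^2$.*

*Proof.* For $s\in[0,\eta]$ let $P(s):=(W_N-sG_N)\cdots(W_1-sG_1)$. By (1), $\|G_j\|_F\le3$, so each factor has spectral norm at most

$$3^{1/N}+\tfrac{3}{40N}\le\big(3e^{3/40}\big)^{1/N}\le4^{1/N}.$$

Put $S:=\sum_j\|G_j\|_F$, so that $S^2\le Ng^2$. The product rule gives $\|P'(s)\|_F\le4S$ and $\|P''(s)\|_F\le4S^2$. Hence $H:=P(\eta)-P(0)$ satisfies

$$\|H\|_F\le4\eta S,\qquad\|H-\eta P'(0)\|_F\le2\eta^2S^2.$$

By the chain rule $\langle E,P'(0)\rangle=-g^2$. The change in the loss is thus

$$\langle E,H\rangle+\tfrac12\|H\|_F^2\ \le\ -\eta g^2+2\eta^2S^2+8\eta^2S^2\ \le\ -(1-10N\eta)\,\eta g^2\ \le\ -\tfrac34\eta g^2.\qquad∎$$

*Proof of Theorem 1.* We first normalize. Replacing $(W_1,\dots,W_N,\Phi)$ by $(W_N^\top,\dots,W_1^\top,\Phi^\top)$ preserves the updates, the hypotheses and the claimed rate. So does replacing $(W_j,\Phi,c,\eta)$ by $(b^{-1/N}W_j,\ \Phi/b,\ c/b,\ b^{2-2/N}\eta)$ for any $b>0$. We may therefore assume $d_0\le d_N$ and $\|\Phi\|_\sigma=1$. Then $\gamma:=c^{2/N}\le1$ and $\ell(0)\le\frac12$.

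We prove by induction on $t$ that

$$\ell(t)\le(1-\eta\gamma^{N-1})^t\,\ell(0)\qquad\text{and}\qquad\Delta(t)\le\Delta(0)+2\eta\big(\ell(0)-\ell(t)\big). \tag{4}$$

Both hold at $t=0$. Assume they hold at $t$. Below, quantities without a time index are taken at iteration $t$.

The first inequality in (4) gives $\|E\|_F\le\|E(0)\|_F\le\sigma_{min}(\Phi)-c\le1$. Hence $\|W\|_\sigma\le2$. Also $\sigma_{min}(W)\ge c$, because $\|Wx\|\ge\|\Phi x\|-\|Ex\|\ge c\|x\|$ for all $x$. The second inequality in (4), together with (2), gives

$$\Delta\le\Delta(0)+\eta\le\nu:=\frac{\gamma}{6N^2}.$$

*The loss.* By Lemma 2(i),

$$\|W_j\|_\sigma^2\le4^{1/N}+\tfrac1{3N}\le\big(4e^{1/3}\big)^{1/N}\le9^{1/N},$$

so Lemma 3 applies. Using Lemma 2(ii) on each row of $E$, and then Bernoulli's inequality, we get

$$g^2\ \ge\ \|G_N\|_F^2=\|W_{1:N-1}E^\top\|_F^2\ \ge\ \gamma^{N-1}\big(1-\tfrac1{3N}\big)^{N-1}\|E\|_F^2\ \ge\ \tfrac43\gamma^{N-1}\ell(t). \tag{5}$$

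Therefore

$$\ell(t)-\ell(t+1)\ \ge\ \tfrac34\eta g^2\ \ge\ \eta\gamma^{N-1}\ell(t), \tag{6}$$

which yields the first inequality in (4) at $t+1$.

*The imbalance.* By (1), $W_{j+1}^\top G_{j+1}=G_jW_j^\top$. The terms linear in $\eta$ thus cancel in the update of $D_j$, leaving

$$D_j(t+1)-D_j(t)=\eta^2\big(G_{j+1}^\top G_{j+1}-G_jG_j^\top\big).$$

With (6), this gives

$$\Delta(t+1)-\Delta(t)\ \le\ \eta^2g^2\ \le\ 2\eta\big(\ell(t)-\ell(t+1)\big), \tag{7}$$

which yields the second inequality in (4) at $t+1$.

This completes the induction. The bound on $T$ follows from $1-u\le e^{-u}$. ∎

## 4 Related Work

The closest work is Arora et al. (2019), to whom the problem, the two assumptions and the theorem are due. We keep their overall plan of showing by induction that the loss falls while the layers stay nearly balanced. The difference lies in how balancedness is used. Their Appendix D.2 proceeds as follows:

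- It compares Gram matrices of partial products with powers of $W_1^\top W_1$ and $W_NW_N^\top$, using a consequence of Lidskii's theorem and commutator estimates (their Lemmas 3–5).
- It bounds the individual layers through an argument by contradiction (their Lemma 6).
- It approximates the end-to-end update by a sum of Kronecker products, which it then diagonalizes (their Lemma 7).
- It runs a four-part induction (their Lemma 2).

Our Lemmas 1 and 2 replace the first two steps and the spectral part of the third, and the induction reduces to (4). The weaker hypotheses come from the same change. We compare the imbalance with the gain of one layer, of order $c^{2/N}$, whereas the original proof compares it with that of the whole product, of order $c^2$.

We know of no other proof of the full theorem. The lecture notes of Cohen and Razin (2024) prove the version for exactly balanced gradient flow, and refer to the original paper for gradient descent. Min et al. (2023) derive rates for imbalanced deep networks under gradient flow, and Xu et al. (2023) treat gradient descent with two layers. Nguegnang et al. (2024) prove that gradient descent converges to a critical point at any depth, with no margin assumption.

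Several of our ingredients are known.

- With $\nu=0$, inequality (3) is the classical Cauchy–Schwarz step behind the fact that the norm of a hyponormal operator equals its spectral radius (Stampfli, 1962).
- Fang et al. (2026) observe that gains are non-decreasing along the forward pass of an exactly balanced network. They also give the bound of Lemma 2(i), with $2(N-1)$ in place of $2N$. An earlier version, with $(N+1)^2$, appears in Nguegnang et al. (2024).
- The cancellation in the update of $D_j$ is the discrete form of the conservation law of Arora et al. (2018) and Du et al. (2018). Charging the remaining drift to the decrease in loss, as in (7), follows Du et al. (2018), Arora et al. (2019) and Nguegnang et al. (2024).
- Inequality (5) is a gradient dominance condition in the sense of Polyak (1963). Wu et al. (2019) also obtain such a bound from the last layer alone, for a particular residual initialization.

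What is new, to our knowledge, is the use of a round trip to obtain the *lower* bound of Lemma 2(ii), and the resulting short proof of the theorem.

## 5 Conclusion

We have proved the convergence theorem of Arora et al. (2019), under weaker hypotheses, using little more than Cauchy–Schwarz and Taylor's formula. Approximate balancedness is used through one scalar inequality: along a trip through the network, the gain drops by at most the imbalance at each step. We have not optimized the constants in (2), and we do not know whether its quadratic dependence on depth is necessary.
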